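# How Many Descriptors Does a Policy-Gradient Batch Need? Sharp Ambiguity Laws for Finite Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy-gradient update computed from $n$ trajectories can point against the population gradient. Anonymous (2026) proved that, for even $n$, no finite menu of one-rollout descriptors determines the probability of this event. They also showed that the Chernoff information and a log-likelihood-ratio radius $B$ determine it only up to a factor of order $\min\{\sqrt n,e^{B/4}\}$. We find how much ambiguity the *best* menu of $d$ descriptors leaves in the same class of bounded, atom-free REINFORCE problems. At a fixed batch size the answer depends on parity: it is $\Theta_n(1+B/d)$ for even $n$ and exponential in $B/d$ for odd $n\ge3$. At any prescribed Chernoff information, it is $\Theta(\min\{\log n,B\})$ for every fixed $d\ge1$. Thus one descriptor reduces the known ambiguity to its logarithm, and no fixed menu reduces the order further. For growing $d$, we show that order $\min\{\log n,B\}$ descriptors are necessary and sufficient to determine the risk within a constant factor.

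## 1 Introduction

Policy-gradient (PG) methods improve a stochastic policy by averaging gradient estimates over a batch of trajectories (Williams, 1992). The average may have negative inner product with the true gradient. A rule that chooses the batch size to control this risk usually sees only a few summaries of one rollout, such as moments or divergences. *How accurately can $d$ summaries determine the risk, if they are chosen as well as possible?*

A random-walk example shows the difficulty. In the problems studied here, the risk is the Chernoff bound multiplied by a smoothed probability that a symmetric walk ends near zero. A long walk on the lattice $s\mathbb Z$ ends there about $s$ times as often as a walk of equal variance with no lattice structure. Accurate summaries must therefore detect every coarse lattice on which the gradient samples might lie.

Anonymous (2026) posed the identification question and gave two answers. Their Theorem 1 defeats any finite menu at any even batch size, but lets the likelihood-ratio radius and the Chernoff information grow as the construction requires. Their Theorem 2 is sharp when those two quantities are fixed, but allows no menu. We prove sharp laws that account for the menu and these constraints together (Table 1).

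| Setting | Anonymous (2026) | This paper |
|---|---|---|
| Even $n$: radius that forces risk ratio $K$ against $d$ descriptors | $O_n(Kd^{\,n-1}\log(Kd))$ | $\Theta_n(dK)$ |
| Odd $n\ge3$: the same radius | not covered | $\Theta_n(d\log K)$ |
| Ambiguity at fixed Chernoff information | $\Theta(\min\{\sqrt n,e^{B/4}\})$ for $d=0$ | $\Theta(\min\{\log n,B\})$ for each fixed $d\ge1$ |
| Descriptors needed for a constant factor at fixed Chernoff information | not covered | $\Theta(\min\{\log n,B\})$ |

Table 1: **Comparison with the closest work.** The first two rows are for large $K$. The earlier radius is read from the construction in Appendix B of that paper.

**Contributions.** (i) We extend the finite-menu theorem to every $n\ge2$ and find the optimal order of the radius it needs. (ii) We prove a sharp ambiguity law for fixed menus at every prescribed Chernoff information. (iii) We show that one universal sequence of moment menus is optimal for all $d$ up to a logarithmic factor, and we find the order of the menu size needed for bounded ambiguity. (iv) We realize the lower bounds by REINFORCE problems with identical objective, gradient and second-moment functions.

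## 2 Related work and the remaining gap

**Batch reliability.** Papini et al. (2017; 2022) choose batch sizes that guarantee policy improvement under concentration assumptions. Our starting point is Anonymous (2026). From that paper we take the model, the notion of a menu, the REINFORCE realization, the use of identities (1) and (2) below, and the device of replacing atoms by small continuous cells. Its finite-menu proof uses Carathéodory sparsification. We replace that step by three different constructions.

**Prefactors in large deviations.** Bahadur & Ranga Rao (1960) found the prefactor of the Chernoff bound for a fixed law, including its dependence on the lattice span. Fan et al. (2012) and Lungu & Kontoyiannis (2024) give finite-sample estimates by tilting and normal approximation. Such methods, with truncation, can also give the case $d=1$ of our upper bound. They do not address the gain from further descriptors or lower bounds against arbitrary menus.

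**Divergences of product measures.** Kontorovich (2025) bounds the total variation between products in terms of the marginal distances. Avital et al. (2026) characterize it up to universal constants, and Cruz et al. (2026) classify the $f$-divergences that tensorize exactly. Our risk equals $(1-\mathrm{TV})/2$ for a pair of products. It is typically small, so a constant-factor estimate of TV does not control it.

**Incomplete distributional information.** Cristi et al. (2026) construct unbounded laws that share all moments but require different decisions. Casalaina-Martin et al. (2017) study how many reports and observations are needed to elicit a property exactly. Our question concerns approximation under a support constraint, with the menu optimized. It is a width problem, and the Borsuk–Ulam theorem is a classical source of lower bounds for widths (Pinkus, 1985). Here we apply it to the exponents in prime factorizations.

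## 3 Methodology and theory

We define the minimax ambiguity and then treat fixed batch size, fixed Chernoff information and growing menus. Complete proofs are in the appendix.

### 3.1 Problem formulation and the minimax question

Let $\mathcal S(B)$ be the set of symmetric, absolutely continuous probability laws on $[-B,B]$. For a bounded symmetric law $R$ with coordinate $L$, put

$$m(R)=\mathbb E_R\cosh(L/2),\qquad dP_\pm=m(R)^{-1}e^{\pm L/2}\,dR .$$

Then $L$ is the log-likelihood ratio of the probability laws $P_+$ and $P_-$, and their Chernoff information is $\log m(R)$. We call $R$ the tilted law.

The associated horizon-two problem draws an action $A\sim\mathrm{Bernoulli}(\sigma(\eta))$, where $\sigma$ is the logistic function. It then draws an independent transition variable $L\sim P_\pm$ and pays $(2A-1)L/B\in[-1,1]$. The REINFORCE sample is

$$\widehat g(\eta)=(A-\sigma(\eta))(2A-1)L/B,\qquad\text{so that}\qquad \widehat g(0)=L/(2B).$$

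Write $S_n=L_1+\dots+L_n$ for a sum of independent copies. For $R\in\mathcal S(B)$, a change of measure shows that the strict wrong-direction risk at $\eta=0$, under either hidden sign, is

$$\mathcal R_n(R)=P_+^{\otimes n}(S_n<0)=\tfrac12\,m(R)^{-n}H_n(R),\qquad H_n(R):=\mathbb E_R\,e^{-|S_n|/2}.\tag{1}$$

**Definition 1 (Menus and minimax ambiguity).** A *menu of size $d$* is a bounded Borel map $h:[0,B]\to\mathbb R^d$. Laws $R,R'\in\mathcal S(B)$ are *$h$-matched* if $m(R)=m(R')$ and $\mathbb E_Rh(|L|)=\mathbb E_{R'}h(|L|)$. Set

$$\Gamma_{n,d}(B)=\inf_h\ \sup_{R,R'\ h\text{-matched}}\ \frac{\mathcal R_n(R)}{\mathcal R_n(R')}.$$

Define $\Gamma_{n,d}(C_0,B)$ in the same way, with the extra requirement $m(R)=e^{C_0}$.

The second class is nonempty when $B>a(C_0):=2\operatorname{arcosh}(e^{C_0})$. Both quantities are at least one. Matched laws agree on every function of the $d$ expectations, and so on every descriptor generated by $h$ in the sense of Anonymous (2026).

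The menu may depend on $n$, $B$ and $C_0$. Our upper bounds use continuous menus, so all results also hold if continuity is required. Operationally, $\Gamma$ is the worst-case factor by which the best valid risk bound computed from the menu overstates the true risk.

### 3.2 Sharp ambiguity at a fixed batch size

**Theorem 1 (Sharp finite-menu law).** *There are an absolute constant $C$ and constants $c_n>0$ such that the following hold for all $d\ge1$ and $B>0$.*

*(a) For even $n\ge2$,*
$$c_n(1+B/d)\le\Gamma_{n,d}(B)\le C(1+nB/d).$$

*(b) For odd $n\ge3$,*
$$c_n\,e^{B/(18d)}\le\Gamma_{n,d}(B)\le e^{nB/d}.$$

Parity matters because the two halves of an even batch have the same symmetric law. This makes a neighborhood of zero as likely as any other, up to a constant. An odd batch can avoid a long interval around zero almost entirely.

Appendix C proves the theorem. A smoothed histogram gives both upper bounds. For even $n$, the lower bound matches a nearly uniform law with one concentrated on an arithmetic progression of $O(d)$ points. For odd $n$, it hides a single value that permits exact cancellation.

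### 3.3 Sharp ambiguity at fixed Chernoff information

The pairs in Theorem 1 have large Chernoff information. We now prescribe that information and let the batch size vary. Write

$$\Lambda=\min\{\log n,\,B\}.$$

**Theorem 2 (Logarithmic phase law).** *Fix $C_0>0$ and $d\ge1$. For all $n\ge2$ and $B>a(C_0)$,*

$$\boxed{\ \Gamma_{n,d}(C_0,B)=\Theta_{C_0,d}\big(\min\{\log n,\,B\}\big).\ }$$

*The single descriptor $\mathbb E_RL^2$ attains the upper bound.*

Together with the case $d=0$ in Anonymous (2026), this gives the order of the ambiguity for every fixed menu size. In particular, every finite menu permits arbitrarily large risk ratios at any Chernoff information, however small, once $n$ and $B$ are large enough.

The lower bound indexes likelihood-ratio values by the exponents of $d+2$ odd primes. Neighboring indices give values on a common lattice of spacing comparable to $\Lambda$. Distant indices give values whose ratio has a large denominator. The Borsuk–Ulam theorem supplies two distant clusters with exactly the same descriptors. We mix each cluster into a walk on the first cluster's lattice. The first mixture stays on that lattice, while the second spreads over its residues. Appendices B and E give the details.

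### 3.4 Growing menus

**Theorem 3 (Descriptor complexity).** *For every $C_0>0$ there are $c,C>0$, depending only on $C_0$, such that for all $d\ge1$, $n\ge2$ and $B>a(C_0)$,*

$$c\,\frac{1+\Lambda/d}{\log^{3/2}(e+\Lambda/d)}\ \le\ \Gamma_{n,d}(C_0,B)\ \le\ C\,(1+\Lambda/d).$$

*The menu $h(x)=(x^2,x^4,\dots,x^{2d})$, which does not depend on $n$, $B$ or $C_0$, attains the upper bound.*

Hence $\lceil\Lambda\rceil$ tilted moments determine the risk within a constant factor. Conversely, any menu that determines it within a factor $K$ has size at least $c'\Lambda/(K\log^{3/2}(2K))$, where $c'>0$ depends only on $C_0$. The logarithmic gap involves only $\Lambda/d$, so it does not affect the order of this threshold. Appendix D proves the upper bound and Appendix E the lower bound.

### 3.5 Realization with matched policy-gradient functions

**Corollary 1 (Matched REINFORCE pairs).** *Let $K\ge2$ and $d\ge1$. In each case below there is a radius $B$ of the stated order with the following property. For every menu of size $d$, two bounded atom-free horizon-two REINFORCE problems have strict-risk ratio greater than $K$, yet agree on the menu, the Chernoff information, the score and Fisher geometry, and the complete functions $J_\pm(\eta)$, $\nabla J_\pm(\eta)$ and $\mathbb E\widehat g(\eta)^2$, where $J_\pm$ is the expected return.*

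1. *The batch size $n$ is even and $B=O_n(dK)$.*
2. *The batch size $n\ge3$ is odd and $B=O_n(d\log K)$.*
3. *The Chernoff information is any prescribed $C_0>0$, the radius is $B=O_{C_0,d}(K)$, and $n$ is any integer with $n\ge e^{B}$.*

*As $K\to\infty$, these orders of $B$ are optimal, as is the order of $\log n$ in case 3.*

*Proof.* Append $x\sinh(x/2)$ and $x^2\cosh(x/2)$ to the menu, and apply Theorem 1 or 2 with $d+2$ in place of $d$. The added coordinates match

$$\mathbb E_\pm L=\pm\frac{\mathbb E_R[L\sinh(L/2)]}{m(R)},\qquad \mathbb E_\pm L^2=\frac{\mathbb E_R[L^2\cosh(L/2)]}{m(R)}.$$

They therefore match $J_\pm(\eta)=(2\sigma(\eta)-1)\mathbb E_\pm L/B$, its derivative, and $\mathbb E\widehat g(\eta)^2=\sigma(\eta)(1-\sigma(\eta))\mathbb E_\pm L^2/B^2$. The two problems use the same policy. Optimality follows from the upper bounds in the same theorems. ∎

## 4 Conclusion and scope

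A finite menu cannot identify wrong-direction risk, but the ambiguity it leaves can be measured sharply. At fixed batch size it is governed by $B/d$ and by parity. At fixed Chernoff information it is governed by $\min\{\log n,B\}/d$.

Two quantitative gaps remain. We do not know whether the logarithmic factor in Theorem 3 is necessary, and we have not determined the constant in the exponent of Theorem 1(b). The upper bounds concern the sign-symmetric class in which the gradient sample is proportional to the log-likelihood ratio, and they assume exact population descriptors. The lower-bound pairs may depend on $n$. All results concern ratios of risks that can both be very small, and we make no empirical claim.

## A Fourier estimates and removal of atoms

Positive constants $c,C$ may change from line to line. In Appendices D and E they may depend on $C_0$. Any other dependence is shown by a subscript. For a law $\mu$ on $[0,\infty)$, let $\operatorname{sym}\mu$ be the law obtained by attaching an independent fair sign.

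We use $H_n$ for all bounded symmetric laws, including those with atoms. If $\varphi$ is the characteristic function of $R$, Fourier inversion of $e^{-|x|/2}$ gives

$$H_n(R)=\frac1\pi\int_0^\infty\frac{\varphi(t)^n}{t^2+1/4}\,dt.\tag{2}$$

The next two lemmas are standard. The first is an inequality of Wiener type; see Efimov et al. (2017) for sharp forms.

**Lemma 1.** *If $f$ is a nonnegative characteristic function and $I$ is an interval of length $\tau$, then $\int_If\le4\int_0^\tau f$.*

*Proof.* Write $f(t)=\mathbb Ee^{itX}$ and let $t_*$ be the midpoint of $I$. The function $w(t)=(1-|t|/\tau)_+$ has $\check w(x):=\int w(t)e^{itx}dt\ge0$. Since $f$ is even,

$$\tfrac12\int_If\le\int w(t-t_*)f(t)\,dt=\mathbb E[e^{it_*X}\check w(X)]\le\mathbb E\check w(X)=\int wf\le2\int_0^\tau f.\qquad∎$$

**Lemma 2 (Lazy walk).** *Let $Y_k$ be a sum of $k$ independent variables with law $\operatorname{sym}((1-q)\delta_0+q\delta_1)$, where $0\le q\le1/2$. Then $\mathbb P(Y_k=j)\le C(1+kq)^{-1/2}$ for all integers $j$. Moreover, $\mathbb P(Y_k=j)\ge c(1+kq)^{-1/2}$ for integers $|j|\le c\sqrt{1+kq}$.*

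*Proof.* We have $\mathbb P(Y_k=j)=\pi^{-1}\int_0^\pi g(t)^k\cos(jt)\,dt$ with $g(t)=1-q(1-\cos t)$. Here $0\le g(t)\le e^{-2qt^2/\pi^2}$ on $[0,\pi]$, and $g(t)\ge e^{-qt^2}$ on $[0,1]$. Hence $\mathbb P(Y_k=0)$ has order $(1+kq)^{-1/2}$. Using $1-\cos(jt)\le j^2t^2/2$ gives

$$0\le\mathbb P(Y_k=0)-\mathbb P(Y_k=j)\le Cj^2(1+kq)^{-3/2}.$$

Both claims follow. ∎

We smooth the menu before constructing a pair. This allows atoms in the constructions while keeping the final matching exact.

**Lemma 3 (Removal of atoms).** *Let $h$ be a menu of size $d$ on $[0,B]$, and let $0<b\le B-1$. Let $U$ be uniform on $[-\epsilon,\epsilon]$ with $0<\epsilon\le1/n$. The map*

$$\gamma(x)=\big(\cosh(x/2),\ \mathbb Eh(|x+U|)\big)\in\mathbb R^{d+1},\qquad x\in[0,b],\tag{3}$$

*is continuous. Suppose that $Q,Q'$ are symmetric laws on $[-b,b]$ with $\mathbb E_Q\gamma(|L|)=\mathbb E_{Q'}\gamma(|L|)$. Then their convolutions $R,R'$ with the law of $U$ are $h$-matched members of $\mathcal S(B)$, and*

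$$m(R)=m(Q)\,\mathbb E\cosh(U/2),\qquad \frac{\mathcal R_n(R)}{\mathcal R_n(R')}\ge e^{-1}\frac{H_n(Q)}{H_n(Q')}.$$

*Proof.* A moving average of a bounded function is continuous. Symmetry of $U$ gives the formula for $m(R)$. It also makes $x\mapsto\mathbb Eh(|x+U|)$ even, which gives the matching. Convolution moves $S_n$ by at most $n\epsilon\le1$, so it changes each $H_n$ by a factor between $e^{-1/2}$ and $e^{1/2}$. Now apply (1). ∎

## B Two exact matching constructions

### B.1 A progression matched with a nearly uniform law

The variance identity in the next proof goes back to Kendall (1948). Randomly dilating and shifting a lattice is a technique from numerical integration (Krieg & Novak, 2017; Ullrich, 2017). We add a correction that turns approximate integration into exact matching of probability measures.

**Lemma 4.** *Let $\gamma:[0,b]\to\mathbb R^{d+1}$ be continuous and let $u$ be the uniform law on $[0,b]$. Let $0<\delta\le1/400$ and $s_*=\delta b/(3(d+2))$. There exist $s\in[s_*,2s_*]$, $r\in[0,s)$ and probability laws $\mu,\mu'$ on $[0,b]$ with $\mu'\ll u$ and*

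$$\int\gamma\,d\mu=\int\gamma\,d\mu',\qquad \mu(r+s\mathbb Z)\ge1-\frac\delta2,\qquad \Big\|\frac{d\mu'}{du}-1\Big\|_{L^2(u)}\le\frac15.$$

*Proof.* Let $V$ be the span of the constant function and the coordinates of $\gamma$. Choose an $L^2(u)$-orthonormal basis $f_1,\dots,f_D$ of $V$, so $D\le d+2$. Extend each $f_j$ by zero outside $[0,b]$. Put

$$\widehat f_j(\xi)=\int f_j(x)e^{-2\pi i\xi x}dx,\qquad \lambda_{s,r}=\frac sb\sum_{x\in(r+s\mathbb Z)\cap[0,b]}\delta_x,\qquad a_j(s,r)=\int f_j\,d(\lambda_{s,r}-u).$$

The $s$-periodic function $r\mapsto\int f_j\,d\lambda_{s,r}$ has Fourier coefficients $\widehat f_j(k/s)/b$. Parseval's identity gives

$$\frac1s\int_0^sa_j(s,r)^2\,dr=\frac1{b^2}\sum_{k\ne0}|\widehat f_j(k/s)|^2 .$$

Take $1/s$ uniform on $[1/(2s_*),1/s_*]$, and then $r$ uniform on $[0,s)$. For every $y>0$, the sum of $1/k$ over integers $y\le k\le2y$ is at most $3/2$. Also $\int|\widehat f_j|^2=b$. Therefore

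$$\mathbb E\,a_j^2=\frac{2s_*}{b^2}\int|\widehat f_j(\xi)|^2\sum_{s_*|\xi|\le k\le2s_*|\xi|}\frac1k\ d\xi\le\frac{3s_*}{b}.$$

So some pair $(s,r)$ has $\sum_ja_j^2\le\delta$. Fix it and set $w=\sum_ja_jf_j$, so that $\|w\|_{L^2(u)}^2\le\delta$.

The measures $\lambda_{s,r}$ and $(1+w)u$ have the same integrals on $V$. Hence so do the nonnegative measures

$$\lambda_{s,r}+(1+w)_-\,u\qquad\text{and}\qquad(1+w)_+\,u.$$

Let $Z$ be their common mass, and divide by $Z$ to obtain $\mu$ and $\mu'$. Since $|(1+w)_+-1|\le|w|$, we have $|Z-1|\le\sqrt\delta\le1/20$ and $\|d\mu'/du-1\|_{L^2(u)}\le2\sqrt\delta/Z\le1/5$. Finally, $(1+w)_-\le w^2/4$, so $\mu$ has mass at most $\delta/(4Z)\le\delta/2$ outside the progression. ∎

### B.2 A lattice law matched with a law off that lattice

The shift $r$ and the exceptional mass in Lemma 4 cause logarithmic losses for large batches. For fixed $d$, the next lemma removes both. It uses the Borsuk–Ulam theorem (Borsuk, 1933): every continuous map from the sphere $S^{k-1}$ to $\mathbb R^{k-1}$ takes the same value at some pair of antipodal points.

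**Lemma 5.** *For each $d\ge1$ there is $A_d\ge1$ with the following property. For every $b\ge2$ and every map $\gamma:[0,b]\to\mathbb R^{d+1}$, there exist $s\in[b/A_d,b]$ and finitely supported probability laws $\mu,\mu'$ on $[0,b]$ such that:*

1. *$\int\gamma\,d\mu=\int\gamma\,d\mu'$ and $\mu(s\mathbb Z)=1$;*
2. *$\mu'$ has an atom $x'$ of mass at least $2^{-d-2}$, and $x'/s$ is rational with reduced denominator $p\in[b,b^{A_d}]$.*

*Proof.* Let $k=d+2$, let $p_1,\dots,p_k$ be the first $k$ odd primes, and put

$$\Pi=\prod_ip_i,\qquad M=\Pi\cdot2^{\lceil\log_2(2\Pi)\rceil}\le4\Pi^2,\qquad N=\lceil\log_9(2Mb)\rceil.$$

For $z\in\mathbb Z^k$, let $x(z)$ be the unique number in $(b/2,b]$ of the form $b\,2^l\prod_ip_i^{z_i}$ with $l\in\mathbb Z$. For $y\in\mathbb R^k$, define the probability law

$$\nu_y=\sum_{z\in\mathbb Z^k}\ \prod_{i=1}^k(1-|y_i-z_i|)_+\ \delta_{x(z)}.$$

The map $y\mapsto\int\gamma\,d\nu_y\in\mathbb R^{k-1}$ is continuous. Radial projection identifies $\{\|y\|_\infty=N\}$ with $S^{k-1}$ and preserves antipodes. So there is $y$ with $\|y\|_\infty=N$ and $\int\gamma\,d\nu_y=\int\gamma\,d\nu_{-y}$.

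Set $\mu=\nu_y$ and $\mu'=\nu_{-y}$. Choose $z\in\mathbb Z^k$ with $\|z-y\|_\infty\le1/2$; then $\|z\|_\infty=N$. Put $s=x(z)/M\in[b/(8\Pi^2),b]$.

Every $z'$ with positive weight in $\nu_y$ satisfies $\|z'-z\|_\infty\le1$. Write $x(z')/x(z)=2^l\prod_ip_i^{z_i'-z_i}$. This ratio exceeds $1/2$, so $2^l>1/(2\Pi)$. By the choice of $M$, the number $Mx(z')/x(z)$ is an integer. Thus $\mu(s\mathbb Z)=1$.

The point $x'=x(-z)$ has $\mu'$-mass at least $2^{-k}$. In lowest terms, write

$$\frac{x'}{x(z)}=2^{l'}\prod_ip_i^{-2z_i}=\frac\alpha\beta\in(1/2,2).$$

Some $|z_i|$ equals $N$, so one of $\alpha,\beta$ is at least $9^N$. One of them is odd, and that one is at most $\Pi^{2N}$. Since they are within a factor two of each other, $9^N/2\le\beta\le2\Pi^{2N}$.

The reduced denominator $p$ of $x'/s=M\alpha/\beta$ lies between $\beta/M$ and $\beta$. Hence $b\le p\le2\Pi^{2N}$. Because $N=O_d(\log b)$ for $b\ge2$, a large enough $A_d$ gives both claims. ∎

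## C Proof of the sharp finite-menu law

This appendix proves Theorem 1.

### C.1 Upper bounds

Put $w=B/d$ and $h_j(x)=(1-|x/w-j|)_+$ for $0\le j\le d$. These functions sum to one on $[0,B]$. Use the menu $(h_1,\dots,h_d)$.

Round $|L|$ to $jw$ with probability $h_j(|L|)$, keeping the sign. This moves $L$ by at most $w$, and the law of the result is determined by the menu. Two matched laws can therefore be coupled so that $|L-L'|\le2w$, and hence $|S_n-S_n'|\le2nw$. It follows that $H_n(R)\le e^{nw}H_n(R')$. By (1), this is the upper bound in (b).

For even $n$, let $\mathcal C(X)=\sup_x\mathbb P(x\le X\le x+1)$. Summing over unit intervals and using the coupling gives

$$H_n(R)\le C\,\mathcal C(S_n)\le C(2+4nw)\,\mathcal C(S_n').$$

The inequality of Esseen (1966) states that $\mathcal C(X)\le C\int_0^1|\mathbb Ee^{itX}|\,dt$ for every real random variable $X$. The characteristic function of $S_n'$ is nonnegative, so (2) gives $\mathcal C(S_n')\le CH_n(R')$. This proves the upper bound in (a).

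### C.2 Lower bound for even batches

Since $\Gamma\ge1$, in both lower bounds we may assume $B\ge20d$. Fix a menu, put $b=B-1$, and define $\gamma$ by (3) with $\epsilon=1/n$.

Apply Lemma 4 with $\delta=1/400$, and let $Q=\operatorname{sym}\mu$ and $Q'=\operatorname{sym}\mu'$. The progression points in $[0,b]$ have the form $r+js$ with $0\le j\le M:=1200(d+2)$. Under $Q$, with probability at least $2^{-n/2}$, the sum $S_{n/2}$ lies in

$$E=\{ir+js:\ i,j\in\mathbb Z,\ |i|\le n/2,\ |j|\le nM/2\}.$$

Symmetry and Cauchy–Schwarz give

$$H_n(Q)\ge\mathbb P(S_n=0)\ge\sum_{x\in E}\mathbb P(S_{n/2}=x)^2\ge\frac{2^{-n}}{(n+1)(nM+1)}\ge\frac{c_n}d.$$

The Lebesgue density $f$ of $Q'$ satisfies $\|f\|_2^2\le(6/5)^2/(2b)\le1/b$. Under $Q'$, the density of $S_2$ is thus at most $1/b$, and so is that of $S_n$. Hence $H_n(Q')\le4/b$. Lemma 3 now gives a risk ratio of at least $c_nb/d$.

### C.3 Lower bound for odd batches

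Keep $b$ and $\gamma$ as above. Put $\Delta=b/(3(d+2))$, so that $2\le\Delta\le b/9$. Let $x_i=2b/3+i\Delta$ for $0\le i\le d+2$.

The $d+3$ vectors $(1,\gamma(x_i))\in\mathbb R^{d+2}$ satisfy a nontrivial linear relation. Normalize its coefficients $a_i$ so that $a_j=\max_i|a_i|=1$ for some $j$. As in Radon's theorem, split them by sign:

$$Z=\sum_i(a_i)_+=\sum_i(a_i)_-\le d+3\le b,\qquad \mu=\frac1Z\sum_i(a_i)_-\delta_{x_i},\qquad \mu'=\frac1Z\sum_i(a_i)_+\delta_{x_i}.$$

With $\theta=e^{-b/12}\le1/2$, define

$$Q=\operatorname{sym}\big(\theta\mu+(1-\theta)\delta_{x_j/2}\big),\qquad Q'=\operatorname{sym}\big(\theta\mu'+(1-\theta)\delta_{x_j/2}\big).$$

These laws have the same expectation of $\gamma(|L|)$. Under $Q$, call a draw rare if it comes from $\mu$.

- If no draw is rare, then $|S_n|\ge x_j/2\ge b/3$ because $n$ is odd. This case contributes at most $\theta^2$ to $H_n(Q)$.
- If exactly one draw is rare, its magnitude is some $x_i$ with $i\ne j$. The other $n-1$ draws sum to a multiple of $x_j$, so $|S_n|\ge\operatorname{dist}(x_i,x_j\mathbb Z)=|i-j|\Delta$.
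- Two or more draws are rare with probability at most $n^2\theta^2$.

Consequently,

$$H_n(Q)\le(1+n^2)\theta^2+\frac{n\theta}Z\sum_{i\ne j}e^{-|i-j|\Delta/2}\le C_n\frac\theta Z\big(be^{-b/12}+e^{-\Delta/2}\big)\le C_n\frac\theta Ze^{-\Delta/2},$$

where the last step uses $\Delta/2\le b/18$.

Under $Q'$, the first draw has magnitude $x_j$ with probability $\theta/Z$. Since $n-1\ge2$ is even, a fixed pattern of the values $\pm x_j/2$ in the other draws cancels it. Thus $H_n(Q')\ge4^{1-n}\theta/Z$.

Lemma 3 gives a risk ratio of at least $c_ne^{\Delta/2}$. Since $\Delta/2\ge(B-1)/(18d)$, this completes the proof. ∎

## D Proof of the moment upper bound

### D.1 Relative approximation of the cosine

An additive error in a characteristic function is amplified by the $n$-th power. We therefore need an approximation whose error vanishes at the zeros of $1-\cos y$.

**Lemma 6.** *For each $d\ge1$ there is an even polynomial $G_d$ of degree at most $2d$ such that, for all real $y$,*

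$$|1-\cos y-G_d(y)|\le20^{-d}(1-\cos y)+e^{3|y|}\,\mathbf 1\{|y|>d/20\}.$$

*Proof.* Put $Y=d/20$ and $J=\lfloor Y/\pi\rfloor$. Interpolate $1-\cos y$ with multiplicity two at $\pm2\pi,\dots,\pm2\pi J$, and with multiplicity $2d+2-4J\ge2$ at zero. The Hermite interpolant $G_d$ has degree at most $2d+1$. It is even by uniqueness, so its degree is at most $2d$.

The nodes $y_1,\dots,y_{2d+2}$, listed with multiplicity, lie in $[-2Y,2Y]$. The interpolation remainder formula gives

$$|1-\cos y-G_d(y)|\le\frac{\prod_i|y-y_i|}{(2d+2)!}.$$

If $|y|>Y$, this is at most $(3|y|)^{2d+2}/(2d+2)!\le e^{3|y|}$.

If $|y|\le Y$, a nearest point of $2\pi\mathbb Z$ has modulus at most $2Y$, so it is a node of multiplicity at least two. Use $\operatorname{dist}(y,2\pi\mathbb Z)^2\le\frac{\pi^2}2(1-\cos y)$ for these two factors, and the bound $3Y$ for each of the others. The error is then at most $1-\cos y$ times

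$$\frac{\pi^2}2\,\frac{(3Y)^{2d}}{(2d+2)!}\le\frac{(3Y)^{2d}}{(2d)!}\le\Big(\frac{3e}{40}\Big)^{2d}\le20^{-d}.\qquad∎$$

### D.2 Comparison at low frequencies

Let $R,\widetilde R\in\mathcal S(B)$ have $m(R)=m(\widetilde R)=m=e^{C_0}$ and the same moments of orders $2,4,\dots,2d$. Assume first that $n$ is even. Write $\varphi=1-\psi$ and $\widetilde\varphi=1-\widetilde\psi$ for their characteristic functions. Set

$$\varepsilon=20^{-d},\qquad b=\min\{B,4\log n\},\qquad t_0=\min\{1/12,\ (8(m-1))^{-1/2}\},$$

$$\tau=\min\{t_0,\ d/(20b)\},\qquad\tau_1=\min\{t_0,\ 1/(20b)\}.$$

Then $\tau_1\le\tau\le d\tau_1$. Since $\cosh(x/2)\ge1+x^2/8$, both laws have $\mathbb EL^2\le8(m-1)$. Thus $\psi,\widetilde\psi\le1/2$ on $[0,t_0]$. Both laws also satisfy

$$\mathbb E\big[e^{|L|/4}\mathbf 1\{|L|>b\}\big]\le2m/n.\tag{4}$$

Indeed, the left side vanishes if $b=B$, and otherwise is at most $e^{-b/4}\mathbb Ee^{|L|/2}$.

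For $0\le t\le\tau$, Lemma 6 and (4) give

$$|\psi(t)-\mathbb E_RG_d(tL)|\le\varepsilon\psi(t)+2m/n,$$

and likewise for $\widetilde R$. The two polynomial expectations agree, so $\psi\ge(1-2\varepsilon)\widetilde\psi-4m/n$. Using $1/2\le\widetilde\varphi\le e^{-\widetilde\psi}$, we obtain on $[0,\tau]$

$$0\le\varphi\le\widetilde\varphi\,(1+4\varepsilon\widetilde\psi+8m/n)\le e^{8m/n}\,\widetilde\varphi^{\,1-4\varepsilon}.$$

Put $I_k=\int_0^\tau\widetilde\varphi^{\,k}$. Since $8\varepsilon<1$, Hölder's inequality yields

$$\int_0^\tau\varphi^n\le e^{8m}\,I_n\,(I_{n/2}/I_n)^{8\varepsilon}.\tag{5}$$

To bound the last ratio, let $v=\mathbb E_{\widetilde R}[L^2\mathbf 1\{|L|\le b\}]$. By (4),

$$vt^2/3\le\widetilde\psi(t)\le vt^2/2+4m/n\qquad(0\le t\le\tau_1).$$

The function $e^{-n\widetilde\psi/2}$ is the characteristic function of a compound Poisson law, so Lemma 1 applies to it. Since $\widetilde\varphi\ge e^{-2\widetilde\psi}$ on $[0,t_0]$,

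$$I_{n/2}\le\int_0^{d\tau_1}e^{-n\widetilde\psi/2}\le4d\int_0^{\tau_1}e^{-nvt^2/6}dt\le4\sqrt6\,d\int_0^{\tau_1}e^{-nvt^2}dt\le4\sqrt6\,e^{8m}d\,I_n.$$

The quantity $d^{8\varepsilon}$ is bounded over $d\ge1$. Hence (5) gives

$$\int_0^\tau\varphi^n\le CI_n.\tag{6}$$

### D.3 Passage to the risk

For even $n$, the characteristic function $\varphi^n$ is nonnegative. Split (2) into intervals of length $\tau$, and apply Lemma 1 and (6):

$$H_n(R)\le\frac4\pi\sum_{j\ge0}\frac1{(j\tau)^2+1/4}\int_0^\tau\varphi^n\le\frac C\tau I_n\le\frac C\tau H_n(\widetilde R).$$

The last step uses (2) and $\widetilde\varphi^{\,n}\ge0$. Moreover, $1/\tau\le1/t_0+80\Lambda/d$.

For odd $n\ge3$, the triangle inequality, Jensen's inequality and $\mathbb Ee^{|L|/2}\le2m$ show that $H_n/H_{n-1}\in[1/(2m),2m]$ for each law. The bound therefore follows from the even case.

This proves the upper bound in Theorem 3. Since $\Lambda\ge\min\{\log2,a(C_0)\}$, the case $d=1$ gives the upper bound in Theorem 2. ∎

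## E Proof of the lower bounds at fixed Chernoff information

Since $\Gamma\ge1$, we may assume $\Lambda\ge2$. Fix a menu $h$ of size $d$, and put

$$m=e^{C_0},\qquad b=\min\{B-1,\tfrac12\log n\}\in[\Lambda/2,\Lambda].$$

Thus $n\ge e^{2b}$. In Lemma 3, choose $\epsilon\le1/n$ so small that

$$m_0:=m/\mathbb E\cosh(U/2)\ge(1+m)/2,$$

and let $\gamma$ be the resulting map (3).

### E.1 From residues to risk ratios

**Lemma 7.** *There are $s_0,c>0$, depending only on $C_0$, with the following property. Let $s_0\le s\le b$ and $1\le T\le e^{b/8}$, and let $p\ge s$ be an integer. Let $\mu,\mu'$ be probability laws on $[0,b]$ with equal $\gamma$-integrals. Let $X$ be a sum of $N\sim\mathrm{Binomial}(n,T/n)$ independent draws from $\operatorname{sym}\mu$. Suppose that $\omega:=\mathbb P(X\in s\mathbb Z)\ge1/b$ and that*

$$T\int\big(1-\cos(2\pi kx/s)\big)\,d\mu'(x)\ge\log s\qquad\text{for all }k\in\mathbb Z\setminus p\mathbb Z.\tag{7}$$

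*Then there are $h$-matched $R,R'\in\mathcal S(B)$ with Chernoff information exactly $C_0$ and $\mathcal R_n(R)/\mathcal R_n(R')\ge cs\omega$.*

*Proof.* We take $s_0$, and hence $b$, large in terms of $C_0$. Put $\theta=T/n\le1/2$ and

$$W=(1-q)\delta_0+q\delta_s,\qquad Q=\operatorname{sym}(\theta\mu+(1-\theta)W),\qquad Q'=\operatorname{sym}(\theta\mu'+(1-\theta)W).$$

Choose $q$ so that $m(Q)=m_0$, that is,

$$m_0-1=\theta\int(\cosh(x/2)-1)\,d\mu+(1-\theta)\,q\,(\cosh(s/2)-1).$$

The first term on the right lies in $[0,e^{-b}]$. Therefore $q(\cosh(s/2)-1)\in[(m-1)/4,\,2(m-1)]$. This gives

$$ce^{-b/2}\le q\le1/2,\qquad\sqrt{nq}\ge ce^{3b/4}.$$

The laws $Q,Q'$ have the same expectation of $\gamma(|L|)$. By Lemma 3 and the choice of $m_0$, it suffices to prove $H_n(Q)/H_n(Q')\ge cs\omega$.

*The concentrated law.* Under $Q$, the sum $S_n$ has the law of $X+sY_{n-N}$, where $Y$ is the lazy walk of Lemma 2, independent of $(N,X)$. Markov's inequality gives $\mathbb P(N>e^{b/4})\le e^{-b/8}\le\omega/2$.

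On the event $\{X\in s\mathbb Z,\ N\le e^{b/4}\}$, we have $n-N\ge n/2$, and $X/s$ is an integer of modulus at most $be^{b/4}$. For large $b$, this lies in the range of the lower bound in Lemma 2. Hence

$$H_n(Q)\ge\mathbb P(S_n=0)\ge\frac{c\,\omega}{\sqrt{nq}}.\tag{8}$$

*The spread law.* Define $X'$ like $X$, using $\mu'$. The upper bound in Lemma 2 gives

$$H_n(Q')\le\mathbb P(N>n/2)+\frac C{\sqrt{nq}}\,\mathbb EF(X'),\qquad F(x):=\sum_{j\in\mathbb Z}e^{-|x+js|/2}.$$

The continuous periodic function $F$ has the absolutely convergent Fourier series

$$F(x)=\frac1s\sum_{k\in\mathbb Z}g_ke^{2\pi ikx/s},\qquad g_k=\frac1{(2\pi k/s)^2+1/4}.$$

Since $\theta\le1/2$,

$$0\le\mathbb Ee^{itX'}=\Big(1-\theta\int(1-\cos tx)\,d\mu'\Big)^n\le\exp\Big(-T\int(1-\cos tx)\,d\mu'\Big).$$

By (7), this is at most $1/s$ at $t=2\pi k/s$ whenever $p\nmid k$. Using $p\ge s$ for the remaining frequencies, we get

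$$\mathbb EF(X')\le\frac1s\sum_{l\in\mathbb Z}\frac1{(2\pi l)^2+1/4}+\frac{F(0)}s\le\frac Cs.$$

Also $\mathbb P(N>n/2)\le2T/n\le2e^{-7b/8}/\sqrt n\le C/(s\sqrt{nq})$. Thus $H_n(Q')\le C/(s\sqrt{nq})$. Comparison with (8) proves the lemma. ∎

### E.2 Lower bound in Theorem 2

We may assume that $b$ exceeds a constant depending on $C_0$ and $d$, since otherwise $\Gamma\ge1$ suffices. Take $s,\mu,\mu',x',p$ from Lemma 5, and put $T=2^{d+2}p^2\log b$. For large $b$,

$$s\ge b/A_d\ge s_0,\qquad p\ge b\ge s,\qquad 1\le T\le2^{d+2}b^{2A_d}\log b\le e^{b/8}.$$

The law $\mu$ is supported on $s\mathbb Z$, so $\omega=1$. If $p\nmid k$, then $kx'/s$ is at distance at least $1/p$ from the integers. Hence $1-\cos(2\pi kx'/s)\ge8/p^2$, and the atom $x'$ alone contributes at least $8\log b$ to the left side of (7).

Lemma 7 gives a risk ratio of at least $cs\ge c\Lambda/(2A_d)$. The menu was arbitrary, so Theorem 2 follows. ∎

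### E.3 Lower bound in Theorem 3

Put $y=b/d\in[\Lambda/(2d),\Lambda/d]$. We may assume that $y$ exceeds a constant depending only on $C_0$, since otherwise $\Gamma\ge1$ suffices. Set $T=2\log y$ and apply Lemma 4 with $\delta=1/(400T)$. The resulting spacing satisfies

$$\frac y{3600\,T}\le s\le\frac y{600\,T}.$$

For large $y$, it follows that $s_0\le s\le y\le b$ and $1\le T\le e^{b/8}$. For every integer $k\ne0$, comparison with the uniform law gives

$$\Big|\int\cos(2\pi kx/s)\,d\mu'(x)\Big|\le\frac s{2\pi b}+\frac15\le\frac12.$$

Since $T/2=\log y\ge\log s$, condition (7) holds with $p=\lceil s\rceil$.

It remains to bound $\omega$. Let $\theta=T/n$ and $\alpha=1-\mu(r+s\mathbb Z)\le\delta/2$. View $X$ as a sum of $n$ independent terms, each drawn from $\operatorname{sym}\mu$ with probability $\theta$ and set to zero otherwise. With probability at least $1-T\alpha\ge1/2$, every magnitude drawn from $\mu$ lies in $r+s\mathbb Z$.

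Conditional on this event, the terms remain independent and $X\equiv rY_n\pmod s$. Here $Y$ is a lazy walk with parameter $\theta(1-\alpha)/(1-\theta\alpha)\le\theta$. Lemma 2 gives

$$\omega\ge\tfrac12\,\mathbb P(Y_n=0)\ge c/\sqrt T,$$

which exceeds $1/b$ for large $y$. Lemma 7 therefore yields a risk ratio of at least

$$cs\omega\ge\frac{c\,y}{\log^{3/2}y}.$$

The constant does not depend on $d$ or on the menu. This proves Theorem 3. ∎
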